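# LARGE DEVIATION RATES OF NONSYMMETRIC MARKOV PROCESSES: SHARP COMPARISON WITH THE DIRICHLET FORM

Claude

*Autonomous unpublished manuscript*

> We ask by what factor the Donsker–Varadhan rate function of a Markov process can exceed that of its symmetrization. For an irreducible finite chain whose stationary flow is a sum of cycles of length at most $\ell$, the factor is at most $1/(1-\cos(\pi/\ell))$. With $\ell$ the length of a longest cycle, this is the best constant on every strongly connected graph. The same constant bounds the low temperature ratio of the true and symmetrized spectral gaps of a Freidlin–Wentzell chain with one ground state, although for general chains that ratio is unbounded even when the flow is a sum of cycles of length at most three. For Brownian motion with smooth drift on a compact $N$-manifold, the factor is one plus the square of the sector constant. It is $O(\beta^{2N})$ for drifts bounded by $\beta\ge1$, and this order is attained on the flat torus.

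**1. Introduction.** Let $L=\{q(x,y)\}$ be an irreducible transition function on a finite set $\Omega$, with invariant distribution $\pi$, Dirichlet form $\mathscr E$ and symmetrization $\tilde L=(L+L^*)/2$. An estimate derived from $\mathscr E$ cannot tell $L$ from $\tilde L$, so its accuracy depends on how far apart these two chains can be. Deuschel and Mazza (1994), referred to below as DM, examined this for the Freidlin–Wentzell family $\mathscr L$ of chains with rates $q_\beta(x,y)\asymp e^{-\beta V(x\to y)}$. They proved that the spectral gaps $C(\beta)$ of $L_\beta$ and $\tilde C(\beta)$ of $\tilde L_\beta$ satisfy

$$\lim_{\beta\to\infty}\beta^{-1}\log\big(C(\beta)/\tilde C(\beta)\big)=0.\tag{1.1}$$

The gap is only one of the rates that $\mathscr E$ bounds from below. The large deviations of the occupation measure are governed by the function of Donsker and Varadhan (1975),

$$I(\mu)=\sup_{u>0}\int\frac{-Lu}{u}\,d\mu\ \ge\ \mathscr E\Big(\sqrt{d\mu/d\pi}\Big)=\tilde I(\mu),\tag{1.2}$$

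where $\tilde I$ is the rate function of $\tilde L$. The function $I$ determines the tail exponent of every hitting time and the growth rate of every Feynman–Kac semigroup. We ask whether (1.2) can be reversed, uniformly in $\mu$ and in the rates: *what is the least constant $\Theta(L)$ with $I\le\Theta(L)\tilde I$, and how large can it be on a given graph?*

Our main result, Theorem 2.2.2, states that

$$\Theta(L)\le\Theta_\ell:=\frac1{1-\cos(\pi/\ell)}\tag{1.3}$$

whenever the flow $\pi(x)q(x,y)$ is a sum of cycles of length at most $\ell$. Neither $|\Omega|$ nor the sizes of the rates enter. One may always take for $\ell$ the circumference of the graph of $L$, that is, the length of a longest directed cycle. With this choice, (1.3) is optimal on every graph (Theorem 3.2.1).

For a family in $\mathscr L$ with a single ground state, we deduce the sharp form of (1.1):

$$\limsup_{\beta\to\infty}C(\beta)/\tilde C(\beta)\le\Theta_\ell.\tag{1.4}$$

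With several ground states, (1.4) holds for the collapsed chain that DM use to study hitting times (Theorem 3.1.1). Some such restriction is needed. Theorem 4.1.4 gives chains built from cycles of length at most three, with rates arbitrarily close in ratio to those of $\tilde L$, for which $C/\tilde C$ is as large as we please.

For a diffusion $L=\frac12\Delta+(b|\nabla)$ on a compact $N$-dimensional manifold $M$, with sector constant $\kappa$, we find

$$\Theta(L)=1+\kappa^2\le c(M)\,\big(1\vee\|b\|_\infty\big)^{2N}.\tag{1.5}$$

The exponent cannot be lowered on the flat torus (Theorems 5.1.1 and 5.2.1). Thus, for small noise, the true and symmetrized exit rates from every smooth domain agree up to a power of $\beta$. This requires neither Assumption A nor hypothesis (6.1.7), under which DM compare the gaps of diffusions. For chains, the equality in (1.5) holds up to a factor logarithmic in the asymmetry of the edges, and $\kappa$ alone gives no upper bound (Theorem 2.3.1 and Example 4.1.3).

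The earlier comparisons of rate functions that we know of go in the direction of (1.2); see Wu (2000), Rey-Bellet and Spiliopoulos (2016) and Kaiser, Jack and Zimmer (2017). Short cycles are a classical source of linear estimates. Kellogg and Stephens (1978) use the circumference to confine the spectrum to a sector. Varadhan (1995), Mathieu (2006) and Deuschel and Kösters (2008) derive the sector condition from cycle representations, and Gaudillière and Landim (2014) compare capacities under that condition. By Example 4.1.3, the sector condition cannot yield (1.3), even with a worse constant. For the gap, Mehta and Schulman (2020) bound $\tilde C$ from below in terms of $C$, $|\Omega|$ and $\min\pi$ when $L+\mathrm{Id}$ is stochastic. The cosine in (1.3) is the one that appears for nilpotent contractions in Haagerup and de la Harpe (1992).

Section 2 contains the estimates for general chains, and Section 3 applies them to $\mathscr L$. The two counterexamples are in Section 4, with the proof of the second deferred to the Appendix. Section 5 treats diffusions.

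**2. Rate functions and Dirichlet forms.**

*2.1. Preliminaries.* Let $|\Omega|\ge2$ and put $J(x,y)=\pi(x)q(x,y)$ for $x\ne y$. This is a circulation: $\sum_yJ(x,y)=\sum_yJ(y,x)$. For real $f$ and $g$, set

$$\begin{aligned}\mathscr E(f)&=\langle f,-Lf\rangle_\pi=\tfrac12\sum J(x,y)\{f(y)-f(x)\}^2,\\ \mathscr A(f,g)&=\langle f,(L-\tilde L)g\rangle_\pi=\tfrac12\sum J(x,y)\{f(x)g(y)-f(y)g(x)\}.\end{aligned}\tag{2.1.1}$$

The *sector constant* $\kappa$ is the least number such that $\mathscr A(f,g)^2\le\kappa^2\mathscr E(f)\mathscr E(g)$. For $F=f+ig$, write $\mathscr E(F)=\mathscr E(f)+\mathscr E(g)$ and $\mathscr A(F)=2\mathscr A(f,g)$. Then

$$\int\bar F\,(-LF)\,d\pi=\mathscr E(F)-i\mathscr A(F),\qquad|\mathscr A(F)|\le\kappa\,\mathscr E(F).\tag{2.1.2}$$

The gap $C$ is the least real part of a nonzero eigenvalue of $-L$, and $\tilde C$ is the gap of $\tilde L$. By (2.1.2), $\tilde C\le C$, and every eigenvalue $z$ of $-L$ satisfies $|\Im z|\le\kappa\Re z$.

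2.1.3. DEFINITION. $\Theta=\Theta(L)$ is the least constant such that

$$H(f,u):=\int f^2\,\frac{-Lu}{u}\,d\pi\le\Theta\,\mathscr E(f)\qquad\text{for all real }f\text{ and all }u>0.\tag{2.1.4}$$

Replacing $f$ by $(f^2+\varepsilon)^{1/2}$ does not increase $\mathscr E$, so it suffices to test $f>0$. In particular, $\Theta$ is the least constant with $I\le\Theta\tilde I$. Since $H(f,f)=\mathscr E(f)$, we have $\Theta\ge1$.

Let $\varnothing\ne\Omega_*\ne\Omega$, and let $L_D$ be the restriction of the matrix $L$ to $D=\Omega\setminus\Omega_*$. Denote by $\lambda=\lambda[\Omega_*]$ the least real part of an eigenvalue of $-L_D$. By the Perron–Frobenius theorem, $\lambda$ is itself an eigenvalue, and it is the tail exponent of the hitting time of $\Omega_*$ from $\pi$. Its counterpart $\tilde\lambda$ for $\tilde L$ is the minimum of $\mathscr E(f)/\|f\|_\pi^2$ over nonzero functions vanishing on $\Omega_*$.

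2.1.5. LEMMA. *We have $\tilde\lambda\le\lambda\le\Theta\tilde\lambda$.*

PROOF. For the first inequality, insert the Perron eigenvector in the Rayleigh quotient. For the second, let $s<\lambda$. The function $u=\int_0^\infty e^{st}e^{tL_D}1\,dt$ is positive on $D$ and solves $-L_Du=su+1$. Extend it to $\Omega_*$ by a positive constant so small that $-Lu\ge su$ on $D$. If $f$ vanishes on $\Omega_*$, then $s\|f\|_\pi^2\le H(f,u)\le\Theta\mathscr E(f)$. □

*2.2. The cycle bound.* A cycle $c$ of length $k\ge2$ is a sequence of distinct states $(x_j)_{j\in\mathbb Z/k\mathbb Z}$, and $1_c$ is the indicator of its edges $(x_j,x_{j+1})$. Every nonnegative circulation is a positive combination of such indicators: find a cycle in its support, subtract as large a multiple as possible, and repeat.

2.2.1. DEFINITION. $\ell(L)$ is the least $\ell$ for which $J=\sum_cw_c1_c$ with $w_c>0$ and all cycles $c$ of length at most $\ell$.

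Thus $\ell(L)$ is at most the circumference of the graph of $L$, and $\ell(L)=2$ exactly when $L=\tilde L$.

2.2.2. THEOREM. *Let $L$ be an irreducible transition function on a finite set, with $\ell(L)\le\ell$. Then $\Theta(L)\le\Theta_\ell$. That is, for every probability $\mu$,*

$$\tilde I(\mu)\le I(\mu)\le\frac{\tilde I(\mu)}{1-\cos(\pi/\ell)}.$$

The proof rests on a Wirtinger inequality in which the variance is replaced by the difference between an arithmetic and a geometric mean. Its case $k=3$ is an inequality of Kober (1958).

2.2.3. LEMMA. *For $k\ge2$ and $f:\mathbb Z/k\mathbb Z\to[0,\infty)$,*

$$\sum_jf_j^2-k\prod_jf_j^{2/k}\le\frac{\Theta_k}2\sum_j(f_{j+1}-f_j)^2.$$

PROOF. Consider the quadratic form

$$\Phi(f)=\frac{\Theta_k}{2k}\sum_j(f_{j+1}-f_j)^2-\frac1k\sum_jf_j^2.$$

We must show that $\prod f_j^{2/k}\ge-\Phi(f)$. The least Dirichlet eigenvalue of the discrete Laplacian on a path with $k$ edges is $2/\Theta_k$ [Fan, Taussky and Todd (1955)]. Hence $\Phi$ is nonnegative on every real function that has a zero.

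Write $f=a+g$, where $a\ge0$ is the mean of $f$. For every constant $t$ we have $\Phi(t+g)=\Phi(g)-t^2$. The choice $t=-g_j$ gives

$$g_j^2\le R^2:=\Phi(g)\quad\text{for all }j,$$

and the choice $t=a$ gives $-\Phi(f)=a^2-R^2$. There is nothing to prove if $R=0$ or $R\ge a$. Otherwise, the concave function $\log(a+\cdot)$ lies above its chord on $[-R,R]$. Since $g$ has mean zero,

$$\frac1k\sum_j\log(a+g_j)\ge\frac12\log(a-R)+\frac12\log(a+R).$$

Thus $\prod f_j^{2/k}\ge a^2-R^2$. □

PROOF OF THEOREM 2.2.2. Decompose $J$ as in Definition 2.2.1, and write $f_j,u_j$ for the values of $f,u>0$ along a cycle $c$ of length $k$. Then

$$H(f,u)=\sum_cw_c\sum_jf_j^2\Big(1-\frac{u_{j+1}}{u_j}\Big),\qquad\mathscr E(f)=\sum_c\frac{w_c}2\sum_j(f_{j+1}-f_j)^2.$$

The ratios $u_{j+1}/u_j$ have product one around $c$. By the inequality of the means, $\sum_jf_j^2u_{j+1}/u_j\ge k\prod_jf_j^{2/k}$. Now apply Lemma 2.2.3 to each cycle and use $\Theta_k\le\Theta_\ell$. □

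2.2.4. REMARK. For $U:\Omega\to\mathbb R$, insert the Perron eigenvector of $L+U$ as $u$ in (2.1.4). One finds that the principal eigenvalue of $L+U$ is at least that of $\Theta_\ell\tilde L+U$. By the Rayleigh quotient, it is at most that of $\tilde L+U$.

*2.3. The role of the sector constant.* Let $a\in[0,\infty]$ be the maximum of $\log(J(x,y)/J(y,x))$ over the edges of $L$.

2.3.1. THEOREM. *For every irreducible finite chain,*

$$1+\kappa^2\le\Theta(L)\le(1+a)(1+\kappa^2).$$

PROOF. Let $f>0$ and write $u=fe^{-\varphi}$. On an edge $(x,y)$ put $s=\varphi(y)-\varphi(x)$ and $W=J(x,y)f(x)f(y)$. Then

$$H(f,u)=\mathscr E(f)+B-\sum W(e^{-s}-1+s),\qquad B:=\sum Ws.\tag{2.3.2}$$

Take $f=1+\varepsilon g$ and $\varphi=\varepsilon h$. Because $J$ is a circulation, (2.3.2) equals

$$\varepsilon^2\{\mathscr E(g)+2\mathscr A(g,h)-\mathscr E(h)\}+O(\varepsilon^3).$$

Optimizing over multiples of $h$ gives $\mathscr A(g,h)^2\le(\Theta-1)\mathscr E(g)\mathscr E(h)$, which is the lower bound.

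If $a=0$, then $\ell(L)=2$ and $\Theta=1$. So let $0<a<\infty$, and put $w=a/2$, $\rho=\tanh w$ and $\sigma=\frac12\sum Ws^2$. Pairing opposite edges shows that

$$\Big|\sum W\psi(s)\Big|\le\rho\sum W|\psi(s)|\quad\text{for every odd function }\psi.\tag{2.3.3}$$

Convexity of $t\mapsto\cosh\sqrt t$ gives

$$\cosh s-\rho\sinh s=\frac{\cosh(s-w)}{\cosh w}\ge1+\frac\rho{2w}\{(s-w)^2-w^2\}=1-\rho s+\frac{\rho s^2}{2w}.$$

Together with (2.3.3), this yields

$$\sum W(e^{-s}-1+s)\ge\sum W\{\cosh s-1-\rho(\sinh|s|-|s|)\}\ge\rho\sigma/w.$$

To bound $B$, take $F=fe^{it\varphi}$ with $t>0$, as in the Madelung transform. Then

$$\mathscr A(F)=\sum W\sin ts,\qquad\mathscr E(F)=\mathscr E(f)+\sum W(1-\cos ts)\le\mathscr E(f)+t^2\sigma.$$

By (2.1.2), (2.3.3) and $|r-\sin r|\le r^2/2$, we obtain $t|B|\le\kappa\mathscr E(f)+(\kappa+\rho)t^2\sigma$. Choose $t$ with $(\kappa+\rho)t=\rho/w$. The terms containing $\sigma$ then cancel in (2.3.2), and

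$$\Theta\le1+\kappa^2w\coth w+\kappa w\le(1+2w)(1+\kappa^2),$$

because $w\coth w\le1+w$. □

**3. Sharp estimates for $\mathscr L$.**

*3.1. The gap of the collapsed chain.* A member of $\mathscr L$ is a family of irreducible transition functions

$$q_\beta(x,y)=A_{x,y}(\beta)e^{-\beta V(x\to y)},\qquad0\le V(x\to y)\le\infty,$$

with $\log A_{x,y}$ bounded. Its graph consists of the edges with $V<\infty$. By Lemma 3.1.8 of DM, there is a set $V_{\min}$ of ground states on which $\pi_\beta$ stays bounded below, and $\pi_\beta(V_{\min})\to1$.

The collapsed chain $L[\Omega_*]$ is obtained by merging $\Omega_*$ into one state and adding up the corresponding masses $\pi$ and flows $J$. Collapsing leaves $L_D$ unchanged and commutes with symmetrization (DM, Lemma 3.2.12). We write $C[\Omega_*]$ and $\tilde C[\Omega_*]$ for the two gaps of the collapsed chain.

3.1.1. THEOREM. *Let $L_\beta\in\mathscr L$ with $V_{\min}\ne\Omega$. Suppose that $\ell(L_\beta)\le\ell$ for all $\beta$, as is the case when $\ell$ is the circumference of the graph. Then*

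$$\limsup_{\beta\to\infty}\frac{C[V_{\min}](\beta)}{\tilde C[V_{\min}](\beta)}\le\Theta_\ell.$$

*In particular, (1.4) holds if $|V_{\min}|=1$.*

3.1.2. LEMMA. *Fix $\Omega$ and $o\in\Omega$. Along any sequence of irreducible transition functions with $\pi(o)\to1$, we have $C/\lambda[\{o\}]\to1$.*

PROOF. Put $n=|\Omega|$ and $D=\Omega\setminus\{o\}$, and rescale time so that $\lambda[\{o\}]=1$. The spectrum of the Green matrix $G=(-L_D)^{-1}$ contains $1$ and lies in the disc $\{\Re z\ge|z|^2\}$. Since $0\le G(x,y)\le G(y,y)$, the row sums of $G$ are at most $\operatorname{tr}G\le n$.

Identify functions modulo constants with functions vanishing at $o$. On this space the inverse of $-L$ is $G'g=G(g-\pi(g))$. Indeed, $-LG'g=g-\pi(g)$ on $D$, and the equality extends to $o$ because both sides have mean zero. The eigenvalues of $G'$ are therefore the reciprocals of the nonzero eigenvalues of $-L$. Moreover, $\|G'-G\|_\infty\le n\pi(D)\to0$.

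From any subsequence we can extract one along which $G$ converges, and then the spectra of $G$ and $G'$ have the same limit. An eigenvalue $z$ of $G'$ with a nonzero limit satisfies $\lim\Re(1/z)\ge1$, with equality for one of them. If instead $z\to0$, then

$$\Re(1/z)\ge(1+\kappa^2)^{-1/2}|z|^{-1}\to\infty,$$

since $1+\kappa^2\le\Theta_n$ by Theorems 2.2.2 and 2.3.1. Hence $C\to1$. □

PROOF OF THEOREM 3.1.1. Apply Lemma 3.1.2 to $L_\beta[V_{\min}]$ and to its symmetrization. The ratio of the gaps is asymptotic to $\lambda[V_{\min}]/\tilde\lambda[V_{\min}]$, which is at most $\Theta_\ell$ by Lemma 2.1.5 and Theorem 2.2.2. □

*3.2. Optimality on every graph.*

3.2.1. THEOREM. *Let $\mathscr G$ be a finite, strongly connected, directed graph of circumference $\ell\ge2$. There is a family in $\mathscr L$ with graph $\mathscr G$ and a single ground state $o$ such that*

$$\lim_{\beta\to\infty}\Theta(L_\beta)=\lim_{\beta\to\infty}\frac{\lambda[\{o\}]}{\tilde\lambda[\{o\}]}=\lim_{\beta\to\infty}\frac{C(\beta)}{\tilde C(\beta)}=\Theta_\ell.$$

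PROOF. Let $c=(o,x_1,\dots,x_{\ell-1})$ be a longest cycle, and let $J_1$ be a circulation that is positive exactly on the edges of $\mathscr G$. With $\varepsilon=e^{-\beta}$, put $m(o)=\varepsilon^{-1}$, $m(x_j)=1$, and $m=\varepsilon^2$ off $c$. Let $L$ have the rates

$$q(x,y)=\{1_c(x,y)+\varepsilon J_1(x,y)\}/m(x).$$

Its invariant distribution is proportional to $m$. Thus $L_\beta=\varepsilon L$ belongs to $\mathscr L$, with $V_{\min}=\{o\}$. The factor $\varepsilon$ does not affect the ratios, so we work with $L$.

The test function equal to $\sin(\pi j/\ell)$ at $x_j$ and to zero elsewhere gives $\tilde\lambda\le\Theta_\ell^{-1}+O(\varepsilon)$.

To bound $\lambda$ from below, let $T(x)$ be the mean hitting time of $c$ for the chain with rates $J_1$, and fix $0<\eta<1/2$. Put $u(o)=0$, $u(x_j)=\eta^j$, and $u=1+T$ off $c$. As $u\le1+T$ everywhere, we have $-Lu\ge\varepsilon^{-1}$ off $c$. On the cycle, $-Lu(x_j)\ge(1-\eta)u(x_j)-O(\varepsilon)$. For small $\varepsilon$, therefore, $-Lu\ge(1-2\eta)u$ away from $o$. Pairing with the left Perron vector of $L_D$ gives $\lambda\ge1-2\eta$.

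It follows that $\liminf\lambda/\tilde\lambda\ge\Theta_\ell$. Lemma 2.1.5 and Theorem 2.2.2 now give the first two limits, and Lemma 3.1.2 gives the third. □

**4. Examples.**

*4.1. Fractional powers of the shift.* Both examples start from the same matrix. For $0<\alpha<1$, write $(1-z)^\alpha=1-\sum_{k\ge1}a_kz^k$, so that $a_k>0$ and $\sum a_k=1$. Let $A_m$ be the upper triangular $m\times m$ Toeplitz matrix with first row $(1,-a_1,\dots,-a_{m-1})$. Its only eigenvalue is $1$. Its symbol $(1-e^{it})^\alpha$ has argument in $[-\alpha\pi/2,\alpha\pi/2]$ and vanishes only at $t=0$. By Parseval's identity, the symmetric part of $A_m$ is positive definite and

$$|\Im(\bar\zeta^{T}A_m\zeta)|\le\tan(\alpha\pi/2)\,\Re(\bar\zeta^{T}A_m\zeta),\qquad\zeta\in\mathbb C^m.\tag{4.1.1}$$

On the other hand, the unit vector $e=m^{-1/2}(1,\dots,1)$ satisfies

$$e^TA_me=\sum_ka_k\min(k/m,1)\to0\quad\text{as }m\to\infty.\tag{4.1.2}$$

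4.1.3. EXAMPLE (The sector condition does not bound $\Theta$). Let $L$ generate the random walk on $\mathbb Z/n\mathbb Z$ that jumps by $+k$ at rate $a_k$. This operator is normal, with eigenvalues $-(1-e^{2\pi ij/n})^\alpha$. Hence $C=\tilde C$ and $\kappa\le\tan(\alpha\pi/2)$, a bound that can be made arbitrarily small.

For $D=\{1,\dots,m\}$, we have $-L_D\to A_m$ as $n\to\infty$. Lemma 2.1.5 gives $\liminf_n\Theta(L)\ge1/(e^TA_me)$ for each $m$. By (4.1.2), $\Theta(L)\to\infty$.

In the opposite direction, short cycles control $\Theta$ but do not control the gap.

4.1.4. THEOREM. *For all $\varepsilon>0$ and $R<\infty$, there is an irreducible finite chain such that*

$$\ell(L)\le3,\qquad|q(x,y)-\tilde q(x,y)|\le\varepsilon\,\tilde q(x,y)\ \text{ for }x\ne y,\qquad C\ge R\,\tilde C.$$

The construction is carried out in the Appendix. For these chains $I\le2\tilde I$, and every hitting exponent is within a factor of two of its symmetrized value.

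4.1.5. REMARK. A family that does not depend on $\beta$ belongs to $\mathscr L$. So under the hypothesis $\ell(L_\beta)\le\ell$, (1.4) fails without a condition on the ground states. The graphs in Theorem 4.1.4 do contain long cycles. We have not decided whether the circumference bounds $C/\tilde C$ for all chains.

**5. Diffusions on compact manifolds.**

*5.1. An exact formula.* Let $M$ be a compact, connected Riemannian manifold of dimension $N$, without boundary. Let $b$ be a smooth vector field and $L=\frac12\Delta+(b|\nabla)$. The invariant distribution $\pi$ has a smooth density $p>0$. With $v=b-\frac12\nabla\log p$, we have $\nabla\cdot(pv)=0$, $\tilde L=L-(v|\nabla)$ and

$$\mathscr E(f)=\tfrac12\int|\nabla f|^2d\pi,\qquad\mathscr A(f,g)=\int f\,(v|\nabla g)\,d\pi=-\mathscr A(g,f).$$

Define $\kappa$ and $\Theta$ as in Section 2.1, using smooth functions. The Poincaré inequality shows that $\kappa<\infty$. Inequality (2.1.4) extends by density to $f\in H^1(M)$, and $\tilde I(\mu)$ is infinite unless $\mu=f^2\pi$ for such an $f$ [Donsker and Varadhan (1975)]. So $\Theta$ is again the least constant with $I\le\Theta\tilde I$.

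5.1.1. THEOREM. *For every smooth drift, $\Theta(L)=1+\kappa^2$.*

PROOF. Let $f>0$ and $u=fe^{-\varphi}$. Then

$$\frac{-Lu}u=\frac{-Lf}f+L\varphi+\frac{(\nabla f|\nabla\varphi)}f-\frac12|\nabla\varphi|^2.$$

Since $\int f^2\tilde L\varphi\,d\pi=-\int f(\nabla f|\nabla\varphi)\,d\pi$, we arrive at the familiar decomposition

$$H(f,u)=\mathscr E(f)+B-\sigma,\qquad B=\int f^2(v|\nabla\varphi)\,d\pi,\qquad\sigma=\tfrac12\int f^2|\nabla\varphi|^2d\pi.$$

The expansion about $f=1$, $\varphi=0$ used for Theorem 2.3.1 gives $\Theta\ge1+\kappa^2$.

For $F=fe^{it\varphi}$, we now have exactly $\mathscr A(F)=tB$ and $\mathscr E(F)=\mathscr E(f)+t^2\sigma$. If $\kappa=0$, then $B=0$. Otherwise (2.1.2) with $t=1/\kappa$ gives $B\le\kappa^2\mathscr E(f)+\sigma$. In either case $H(f,u)\le(1+\kappa^2)\mathscr E(f)$. □

*5.2. Small noise.* In this subsection, $c$ denotes positive constants that depend only on $M$.

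5.2.1. THEOREM. *If $\beta\ge1$ and $\|b\|_\infty\le\beta$, then $\Theta(L)\le c\beta^{2N}$. On $M=\mathbb R^N/\mathbb Z^N$, there is for each $\beta\ge1$ a smooth drift with $\|b\|_\infty\le\beta$ and $\Theta(L)\ge c^{-1}\beta^{2N}$.*

5.2.2. COROLLARY. *Let $L_\beta=\frac12\Delta+\beta(B_\beta|\nabla)$, where the smooth fields $B_\beta$ are uniformly bounded. For a domain $D$ with smooth, nonempty boundary, let $\lambda_\beta(D)$ and $\tilde\lambda_\beta(D)$ be the principal Dirichlet eigenvalues of $-L_\beta$ and $-\tilde L_\beta$. Then, as $\beta\to\infty$ and uniformly in $D$,*

$$1\le\lambda_\beta(D)/\tilde\lambda_\beta(D)=O(\beta^{2N}).$$

PROOF. The lower bound follows by inserting the principal eigenfunction of $L_\beta$ in the Rayleigh quotient. For the upper bound, apply (2.1.4) to $f\in C_c^\infty(D)$ and to a smooth positive $u$ that agrees with this eigenfunction near the support of $f$. □

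By Theorem 5.1.1, it remains to estimate $\kappa$ from both sides. For the upper bound, we reduce the diffusion to a circulation on about $\beta^N$ cells.

5.2.3. LEMMA. *If $\beta\ge1$ and $\|b\|_\infty\le\beta$, then $\kappa\le c\beta^N$.*

PROOF. Let $r=r_0/\beta$, where $r_0\le1$ is small compared with the injectivity radius. Choose a maximal $r$-separated set $x_1,\dots,x_n$, so that $n\le c\beta^N$. Let $U_i$ and $U_i^*$ be the balls of radii $2r$ and $6r$ about $x_i$. They have bounded overlap. Write $i\sim j$ if $U_i$ meets $U_j$, in which case $U_j\subset U_i^*$. Take a smooth partition of unity $(\chi_i)$ subordinate to $(U_i)$, with $|\nabla\chi_i|\le c/r$.

The density solves $\nabla\cdot(\frac12\nabla p-bp)=0$, and $r|b|\le1$. Harnack's inequality [Gilbarg and Trudinger (1983), Theorem 8.20] therefore gives

$$\sup_{U_i^*}p\le c\inf_{U_i^*}p.\tag{5.2.4}$$

Consequently the Poincaré inequality for $\pi$ holds on $U_i$ and $U_i^*$ with constant $cr^2$. Let $f_i$ be the $\pi$-mean of $f$ on $U_i$ and put $\hat f=\sum f_i\chi_i$. We have $f-\hat f=\sum\chi_i(f-f_i)$, and on $U_i$ we have $\nabla\hat f=\sum_j(f_j-f_i)\nabla\chi_j$. Summing the Poincaré inequalities gives

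$$r^{-2}\|f-\hat f\|_\pi^2+\|\nabla\hat f\|_\pi^2+r^{-2}\sum_{i\sim j}\pi(U_i)(f_i-f_j)^2\le c\,\mathscr E(f).\tag{5.2.5}$$

Next, $\nabla\cdot(pv)=0$ can be written as $\nabla\cdot v=2|v|^2-2(v|b)$. Multiply by $\zeta^2$ and integrate by parts against the Riemannian measure. The Cauchy–Schwarz inequality gives $\|\zeta v\|_2\le\|\nabla\zeta\|_2+\beta\|\zeta\|_2$. Applying this to each $\chi_i\zeta$, using (5.2.4) and summing, we get

$$\|\zeta v\|_\pi\le c\,\big(\|\nabla\zeta\|_\pi+r^{-1}\|\zeta\|_\pi\big).\tag{5.2.6}$$

Now write

$$\mathscr A(f,g)=\mathscr A(f-\hat f,g)-\mathscr A(g-\hat g,\hat f)+\mathscr A(\hat f,\hat g).$$

By (5.2.5) and (5.2.6), the first two terms are bounded in absolute value by $c\,\mathscr E(f)^{1/2}\mathscr E(g)^{1/2}$.

For the third term, put $a_{ij}=\mathscr A(\chi_i,\chi_j)$. This matrix is antisymmetric with zero row sums, so its positive part $a^+$ is a circulation. Also, $a_{ij}$ vanishes unless $i\sim j$, and $|a_{ij}|\le cr^{-2}\pi(U_i)$ by (5.2.6). We have $\mathscr A(\hat f,\hat g)=\sum a^+_{ij}(f_ig_j-f_jg_i)$.

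Decompose $a^+$ into cycles, which have length at most $n$. Along one of them, with vertices relabeled consecutively,

$$\begin{aligned}\Big|\sum_j(f_jg_{j+1}-f_{j+1}g_j)\Big|&=\Big|\sum_j(f_j+f_{j+1}-2f_0)(g_{j+1}-g_j)\Big|\\&\le2n\Big(\sum_j(f_{j+1}-f_j)^2\Big)^{1/2}\Big(\sum_j(g_{j+1}-g_j)^2\Big)^{1/2}.\end{aligned}$$

Sum over the cycles and use the Cauchy–Schwarz inequality and (5.2.5). This gives $|\mathscr A(\hat f,\hat g)|\le cn\,\mathscr E(f)^{1/2}\mathscr E(g)^{1/2}$. □

For the lower bound we need one cycle that passes through a positive fraction of the cells, with its distant parts insulated from each other. We use a Hilbert curve with thickened walls, in the spirit of Osgood's curves of positive area.

5.2.7. LEMMA. *For each large integer $k$, there is a smooth drift on $\mathbb R^N/\mathbb Z^N$ with $\|b\|_\infty\le c\,2^k$ and $\kappa\ge c^{-1}2^{Nk}$.*

PROOF. Put $m=2^{Nk}$. The Hilbert ordering of $\{0,\dots,2^k-1\}^N$ is a nearest neighbor path that visits each point once, visits each dyadic subcube in one stretch, and runs from $0$ to $(2^k-1,0,\dots,0)$; see Butz (1971). One more edge closes it on the discrete torus.

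Place the residues modulo $2^k$ on a circle, leaving a gap of length $8N(1+i)$ between $j-1$ and $j$ when $2^i$ is the largest power of two dividing $j\in\{1,\dots,2^k\}$. The circle has length $T=8N(2^{k+1}-1)$. On the product torus of side $T$, the path becomes a closed polygon $\Gamma$, which we parametrize by arc length. At most $2^{N(k-i)}$ of its edges cross gaps of level $i$. Its length $\Lambda$ therefore satisfies

$$\Lambda\le8N\sum_i(1+i)2^{N(k-i)}\le32Nm.$$

Let $\vartheta(s)\in\mathbb R/m\mathbb Z$ increase linearly by one along each edge. We claim that

$$\operatorname{dist}\big(\vartheta(s),\vartheta(s')\big)\le3e^{\rho/8},\qquad\rho=|\Gamma(s)-\Gamma(s')|,\tag{5.2.8}$$

where $|\cdot|$ is the distance to $0$ on the torus. Indeed, rounding coordinate by coordinate, we find endpoints of the two edges that lie at distance at most $\rho$. Gaps of level at least $j=\lfloor\rho/(8N)\rfloor$ are longer than $\rho$. So these endpoints belong to one dyadic cube of side $2^{j\wedge k}$, and their indices differ by at most $2^{Nj}\le e^{\rho/8}$. This proves (5.2.8).

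By mollifying $|\cdot|$, we obtain a smooth probability density $\eta$ with $|\nabla\log\eta|\le1$ and $\eta(y)\le ce^{-|y|}$. Let $S$ be uniform on $\mathbb R/\Lambda\mathbb Z$, let $Y$ be independent of $S$ with density $\eta$, and put $X=\Gamma(S)+Y$. Let $p$ be the density of $X$, and define

$$v(x)=E[\dot\Gamma(S)\mid X=x],\qquad b=v+\tfrac12\nabla\log p.$$

These fields are smooth, and $|b|\le3/2$. Since $\Gamma$ is closed,

$$\nabla\cdot(pv)(x)=\Lambda^{-1}\int\big(\nabla\eta(x-\Gamma(s))\,\big|\,\dot\Gamma(s)\big)\,ds=0.$$

Thus $p$ is the invariant density for the drift $b$.

Put $Z=e^{2\pi i\vartheta(S)/m}$ and $F(x)=E[Z\mid X=x]$. Given $X$, let $(S',Y')$ be a conditionally independent copy of $(S,Y)$, and define $Z'$ accordingly. Then $|\Gamma(S)-\Gamma(S')|\le|Y|+|Y'|$, so (5.2.8) gives

$$E|F(X)-Z|^2\le E|Z-Z'|^2\le cm^{-2}Ee^{|Y|/2}\le cm^{-2}.$$

Differentiating the formula for $F$ gives $\nabla F(x)=E[(Z-F(x))\nabla\log\eta(Y)\mid X=x]$. Hence $\mathscr E(F)\le cm^{-2}$. With these two bounds and an integration by parts in $S$,

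$$\begin{aligned}\mathscr A(F)&=\Im E\big[\bar F(X)\,\partial_SF(\Gamma(S)+Y)\big]\\&=\Im E\big[\bar Z\,\partial_SF(\Gamma(S)+Y)\big]+O(m^{-2})\\&=\frac{2\pi}m\,\Re E\big[\dot\vartheta(S)\bar ZF(X)\big]+O(m^{-2})=\frac{2\pi}\Lambda+O(m^{-2}).\end{aligned}$$

The last step uses $0\le\dot\vartheta\le1$ and $E\dot\vartheta(S)=m/\Lambda$. By (2.1.2), $\kappa\ge c^{-1}m$ for large $k$. Rescaling to the unit torus multiplies the drift by $T$ and leaves $\kappa$ unchanged. □

PROOF OF THEOREM 5.2.1. The upper bound follows from Theorem 5.1.1 and Lemma 5.2.3. For large $\beta$, the lower bound follows from Lemma 5.2.7 with the largest $k$ such that $c\,2^k\le\beta$. For bounded $\beta$, it follows from $\Theta\ge1$. □

The extremal fields $b/\beta$ vary with $\beta$. We do not claim that the exponent $2N$ is attained by $b=\beta B$ with a fixed smooth $B$.

## APPENDIX

**A.1. Proof of Theorem 4.1.4.** The spectrum of an Ornstein–Uhlenbeck operator is determined by its drift matrix, as in Hwang, Hwang-Ma and Sheu (1993). We take this matrix close to $A_m$ and discretize the operator by triangles. Approximation of nonsymmetric diffusions by short cycles appears in Deuschel and Kumagai (2013).

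*The drift matrix.* We may assume that $\varepsilon\le1\le R$. Choose $\alpha$ with $\sqrt3\tan(\alpha\pi/2)\le\varepsilon$, and then an even $m$ with $e^TA_me<1/(2R)$. Let $\Sigma$ be the symmetric part of $A_m$. By (4.1.1), $A_m=\Sigma^{1/2}(\mathrm{Id}+K)\Sigma^{1/2}$, where $K$ is antisymmetric and $\|K\|\le\varepsilon/\sqrt3$. The normal form of $K$ provides a basis $(\xi_j,\zeta_j)_{j\le m/2}$ of $\mathbb R^m$ and numbers $|t_j|\le\varepsilon$ such that

$$A_m=\sum_j\Big\{\xi_j\xi_j^T+\zeta_j\zeta_j^T+\frac{t_j}{\sqrt3}\big(\xi_j\zeta_j^T-\zeta_j\xi_j^T\big)\Big\}.$$

To an oriented triangle $\tau=(y_0,y_1,y_2)$ attach the matrix $A_\tau=\sum_i(y_i-y_{i+1})y_i^T$. Reversing $\tau$ transposes $A_\tau$. The triangle

$$y_i=\tfrac23\{\cos(2\pi i/3)\,\xi_j+\sin(2\pi i/3)\,\zeta_j\},\qquad i=0,1,2,$$

produces the $j$th summand above with $t_j$ replaced by $1$. Hence $A_m=\sum c_\tau A_\tau$, where the $j$th triangle and its reversal have weights $(1\pm t_j)/2$.

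Move the vertices to nearby rational points, clear denominators while rescaling the weights, and add a small multiple $\delta>0$ of the identity. We obtain nondegenerate triangles in $\mathbb Z^m$ for which

$$A=\delta\,\mathrm{Id}+\sum c_\tau A_\tau\quad\text{satisfies}\quad\Re\operatorname{spec}A>\tfrac12,\qquad e^TAe<\frac1{2R}.\tag{A.1.1}$$

Put $L_A\psi=\operatorname{tr}(A\nabla^2\psi)-(Ax|\nabla\psi)$. On polynomials, $-L_A$ is triangular with respect to the degree, and its eigenvalues in degree $j$ are sums of $j$ eigenvalues of $A$. The same is true of $-L_{A^T}$. Therefore

$$L_{A^T}+z\ \text{ is invertible on polynomials whenever }\ 0<\Re z\le\tfrac12.\tag{A.1.2}$$

*The chain.* For an integer $r$, let $h=2/\sqrt r$ and $\Omega_h=\{h(k-r/2):0\le k\le r\}^m$. Let $\pi_h$ be the product of symmetric binomial laws, extended by zero outside $\Omega_h$. As $h\to0$, its moments converge to those of the standard Gaussian law.

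Let $L_h^0$ be the Ehrenfest chain, which changes the coordinate $x_i$ by $\pm h$ at rate $h^{-2}(1\mp hx_i/2)$. It is irreducible and $\pi_h$-symmetric. Its eigenfunctions are products of Krawtchouk polynomials, and the eigenvalue is minus the total degree.

Give each translate of $h\tau$ contained in $\Omega_h$ the weight $c_\tau h^{-2}\min\pi_h$, where the minimum is over its three vertices. Add these weighted cycles to the flow of $\delta L_h^0$, and divide by $\pi_h$ to obtain a transition function $L_h$. It has invariant distribution $\pi_h$, and $\ell(L_h)\le3$. Its adjoint is obtained by reversing the triangles. Since opposite triangles have weights in the ratio $(1+t_j):(1-t_j)$, we get $|q-\tilde q|\le\varepsilon\tilde q$.

A.1.3. LEMMA. *For every polynomial $\psi$, the norms $\|L_h\psi-L_A\psi\|_{\pi_h}$ and $\|L_h^*\psi-L_{A^T}\psi\|_{\pi_h}$ tend to zero.*

PROOF. With $d_i=y_{i+1}-y_i$, the contribution of $\tau$ to $L_h\psi(x)$ is

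$$c_\tau h^{-2}\sum_i\omega_i\{\psi(x+hd_i)-\psi(x)\},\qquad\omega_i=\min_j\frac{\pi_h(x+h(y_j-y_i))}{\pi_h(x)}.$$

A step $\pm h$ in a coordinate whose value is $t$ multiplies $\pi_h$ by

$$\frac{1\mp ht/2}{1\pm ht/2+h^2/2}\ge1-h|t|-h^2/2.$$

It follows that $0\le1-\omega_i\le\mathrm{const}\cdot h(1+|x|)$ on all of $\Omega_h$. Uniformly on bounded sets, we also have

$$\omega_i=1+h(x|y_i)-h\max_j(x|y_j)+O(h^2).$$

Use Taylor's formula and $\sum d_i=0$, which removes the term containing the maximum. The contribution of $\tau$ is bounded by a fixed polynomial in $|x|$, and it converges locally uniformly to

$$c_\tau\sum_i\big\{\tfrac12d_i^T(\nabla^2\psi)d_i+(x|y_i)(d_i|\nabla\psi)\big\}=c_\tau L_{A_\tau}\psi.$$

In the same sense, $L_h^0\psi\to L_{\mathrm{Id}}\psi$. The moments of $\pi_h$ are bounded, so the convergence holds in $L^2(\pi_h)$. Reversing the triangles gives the statement for $L_h^*$. □

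PROOF OF THEOREM 4.1.4. The function $(e|x)$ has mean zero and variance one under $\pi_h$. By Lemma A.1.3, its energy tends to $e^TAe$. Hence $\tilde C<1/(2R)$ for small $h$, by (A.1.1). It remains to show that $C>1/2$ for small $h$.

Suppose instead that, along a sequence $h\to0$, we have $L_hF_h=-z_hF_h$ with $\|F_h\|_{\pi_h}=1$, $z_h\ne0$ and $\Re z_h\le1/2$. Then $F_h$ has mean zero. The Dirichlet form of $L_h$ dominates that of $\delta L_h^0$, so $\Re z_h=\mathscr E(F_h)\ge\delta$. Theorems 2.2.2 and 2.3.1 give $\kappa\le1$, so $(z_h)$ is bounded. We may therefore assume that $z_h\to z$, with $0<\Re z\le1/2$.

By (A.1.2), every polynomial $P$ has the form $(L_{A^T}+z)\psi$ for a polynomial $\psi$. Lemma A.1.3 then gives

$$\int F_hP\,d\pi_h=\int F_h\,(L_h^*+z_h)\psi\,d\pi_h+o(1)=o(1).$$

Fix $d$. The Gram matrix of the monomials of degree at most $d$ converges to a nonsingular matrix. Hence the projection of $F_h$ on these monomials tends to zero, and the spectral decomposition of $L_h^0$ yields

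$$\tfrac12\ge\mathscr E(F_h)\ge\delta(d+1)(1-o(1)).$$

This is impossible for large $d$. □
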